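\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\xe}{\tilde{x}}
\newcommand{\aerr}{\tilde{\eta}}
\newcommand{\ad}{\bar{\eta}}
\newcommand{\La}{L_{\bar{\eta}}}
\newcommand{\Ld}{L_{\dot{\bar{\eta}}}}
\newcommand{\wn}[1]{\lVert #1\rVert_a}

\title{\LARGE\bf A Short Proof of Practical Stability for\\ Numerical Predictive Delay Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Shi, O'Connell, and Chung for sampled predictive control with actuator lag and transport delay. The hypotheses are theirs: an exponentially stabilizing baseline controller, Lipschitz constants valid on the region considered, an exponentially convergent actuator observer, and bounded prediction error. The proof reduces to two inequalities between weighted $L_2$ norms. It admits a longer sampling period and gives exponential convergence to a ball. We also recover the original rate and annulus. The overshoot constant displayed in the original proof, which is not part of the theorem's statement, fails in a scalar example.
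\end{abstract}

\section{Introduction}
A digital controller acts on old information. Its command takes time to compute and transmit, is held for a full period, and reaches the plant through an actuator with its own lag. Prediction is the classical remedy~\cite{smith,krstic}. For nonlinear plants the prediction must usually be approximated, and stability has been established both for numerical schemes~\cite{kk} and for learned predictors~\cite{bhan}. Robustness to delay and sampling without prediction is studied in~\cite{mazenc}.

Shi, O'Connell, and Chung~\cite{shi} combine a Runge--Kutta (RK) predictor with an actuator observer. Their main result~\cite[Thm.~3.3]{shi} says that, below an explicit sampling period, the closed loop is exponentially stable on an annulus around the origin. Theirs is the only proof of this result known to us. It begins with a Lyapunov theorem for the continuous-time loop of plant, actuator, and observer. It then bounds the Lipschitz constant of the full vector field under a frozen input, and applies Gr\"onwall's lemma to the motion between samples. Finally, it balances three auxiliary parameters to find an annulus on which the Lyapunov function decreases.

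Input--output theory offers a shorter route. Small-gain arguments and exponential weights are classical~\cite{zames,desoer}. Kao and Lincoln~\cite{kao} and Mirkin~\cite{mirkin} view a delay or hold error as an $L_2$-bounded operator applied to a derivative. Ne\v{s}i\'c and Teel~\cite{nesic} apply $L_p$ small-gain analysis to nonlinear networked systems. Closest in form to our argument is the observer analysis of Karafyllis, Ahmed-Ali, and Giri~\cite{kag}, which closes a sampling loop in an exponentially weighted supremum norm. We borrow these ideas, but invoke no theorem from these works or from~\cite{shi}.

\textit{Contribution \& Organization}:
We compare the held command with the one that would be issued if the present state and actuator value were known exactly. Observer, prediction, and hold errors then become a single input error. One inequality bounds this error by the state, a second bounds the state by this error, and substitution proves the theorem. The observer-loop theorem, the frozen-input Lipschitz estimate, the intersample Gr\"onwall bound, and the search for an annulus all drop out. Sec.~\ref{sec:prob} recalls the setting. Sec.~\ref{sec:ctrl} gives the proof and then, as a separate refinement, recovers the rate and annulus of~\cite{shi}. Sec.~\ref{sec:ex} treats an example, and Sec.~\ref{sec:concl} concludes.

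\section{Problem Formulation}\label{sec:prob}
The model, controller, and constants below are those of~\cite{shi}.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[x;y]$ for a stacked vector. Lipschitz constants refer to all arguments jointly, including time.

\subsection{Tracking Dynamics and Baseline Control}
The tracking error obeys $\dot{\xe}=g(\xe,\eta,t)$, where $\eta$ is the actuator value. The baseline controller $\ad(\xe,t)$ is differentiable, and its derivative along the plant is
\[
\dot{\ad}(\xe,\eta,t)=\partial_{\xe}\ad\;g(\xe,\eta,t)+\partial_t\ad .
\]

\begin{assumption}\label{as:base}
The maps $g,\ad,\dot{\ad}$ have Lipschitz constants $L_g,\La,\Ld$. The origin is an exponentially stable equilibrium of the baseline loop: $g(0,\ad(0,t),t)=0$, and a smooth function $\mathcal V(\xe,t)$ satisfies, with $c_1,\dots,c_4>0$,
\begin{gather*}
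c_1|\xe|^2\le\mathcal V\le c_2|\xe|^2,\qquad
|\partial_{\xe}\mathcal V|\le c_4|\xe|,\\
\partial_t\mathcal V+\partial_{\xe}\mathcal V\,g(\xe,\ad(\xe,t),t)\le-c_3|\xe|^2 .
\end{gather*}
\end{assumption}

\subsection{Delayed Actuation and Predictive Control}
The command $u(t_i)$, computed from the sample at $t_i=t_0+iT$, has \emph{arrival time} $t_i'=t_i+\Delta$. The actuator follows
\begin{equation}\label{eq:act}
\dot\eta=-\Lambda\eta+\Lambda u(t_i),\qquad t\in[t_i',t_{i+1}'),
\end{equation}
where $\Lambda\succ0$ is diagonal with largest entry $\lambda_{\max}$. An observer provides an estimate $\hat\eta$ of $\eta$. Set
\[
\aerr=\eta-\ad,\quad \eta_e=\hat\eta-\eta,\quad
\theta=[\xe;\aerr],\quad z=[\theta;\eta_e].
\]

\begin{assumption}\label{as:obs}
The observer error satisfies $\dot\eta_e=-\Omega(\xe,t)\eta_e$, where $0\prec\omega I\preceq\Omega\preceq\omega_{\max}I$.
\end{assumption}

\begin{assumption}\label{as:pred}
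The RK prediction $\hat z_i$ of $z(t_i')$ satisfies $|\hat z_i-z(t_i')|\le E$ for every $i$.
\end{assumption}

Here $E$ is the number $E_{\mathrm{RK}}$ of \cite[Assumption~5]{shi}. Nothing else about the integration scheme is used.

Let $\Gamma\succ0$ be a gain with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$. The predictive controller is
\begin{align}
u(t_i)&=\ad''(\hat z_i,t_i'),\label{eq:ctrl}\\
\Lambda\ad''(z,t)&=(\Lambda-\Gamma)\hat\eta+\Gamma\ad(\xe,t)+\dot{\ad}(\xe,\hat\eta,t),\notag
\end{align}
where $\hat\eta=\ad(\xe,t)+\aerr+\eta_e$.

\subsection{Constants and Stability on an Annulus}
Put $\rho=|\Gamma-\Lambda|$. In~\cite{shi} this is written $\mathrm{EIG}_{\max}(\Gamma-\Lambda)$, a notation introduced there for positive definite matrices. Fix $\alpha,\beta>0$ such that
\[
K_2=\begin{bmatrix}
c_3&-c_4L_g/2&0\\
-c_4L_g/2&2\alpha\gamma_{\min}&-\alpha\rho\\
0&-\alpha\rho&2\beta\omega
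\end{bmatrix}\succ0 .
\]
Let $c$ be its least eigenvalue, called $c_3''$ in~\cite{shi}. Define $c_1''=\min\{c_1,\alpha,\beta\}$, $c_2''=\max\{c_2,\alpha,\beta\}$, and
\begin{align*}
\mu&=\sqrt3\max\{\rho+\Ld,\ \lambda_{\max}\La+\Ld(1+\La)\},\\
\nu_0&=\sqrt3\max\{L_g(1+\La),\ \gamma_{\max}+L_g,\ \rho+\omega_{\max}\},\\
\nu&=\sqrt3\max\{\lambda_{\max}\La+(L_g+\Ld)(1+\La),\\
&\hspace{2.2cm}\lambda_{\max}+\Ld+L_g,\ \omega_{\max}+\Ld\}.
\end{align*}
We take $\mu>0$, as \eqref{eq:old} below requires, and write $\ell=\mu/\sqrt3$. Since $c$ is at most each diagonal entry of $K_2$,
\begin{equation}\label{eq:diag}
\frac{c}{2\alpha}\le\gamma_{\min}\le\frac{\nu_0}{\sqrt3},\qquad
\frac{c}{2c_2''}\le\frac{c}{2\beta}\le\omega .
\end{equation}

The constants may be local. We fix $R\in(0,\infty]$ and require Assumptions~\ref{as:base} and~\ref{as:obs} only at arguments arising from $|z|\le R+E$, uniformly in time. In~\cite{shi} they are used on a region large enough to contain the resulting annulus. The reader may simply take $R=\infty$.

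The loop is \emph{exponentially stable for $\delta_1\le|z|\le\delta_2$}, with rate $a>0$, if there is $M\ge1$ such that
\begin{equation}\label{eq:def}
|z(t)|\le Me^{-a(t-\tau)}|z(\tau)|
\end{equation}
whenever $t\ge\tau\ge t_0'$ and a solution stays in this annulus on $[\tau,t]$. It suffices to check \eqref{eq:def} when $\tau$ is an arrival time, because waiting for the next arrival costs at most a factor $e^{aT}\delta_2/\delta_1$ in $M$.

Theorem~3.3 of~\cite{shi} asserts that such radii $0<\delta_1\le\delta_2$ exist when
\begin{equation}\label{eq:old}
T<\frac1\nu\ln(1+\nu T_*),\qquad T_*=\frac{c}{2\alpha\mu\nu_0}.
\end{equation}
Since $\ln(1+x)<x$ for $x>0$, this implies $T<T_*$, which is all we shall need.

\section{Stability of Delay Compensation Control}\label{sec:ctrl}
Fix a solution and an arrival time $\tau$, and shift time so that $\tau=0$. We work on an interval $[0,t]$ on which $|z|\le R$.

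\subsection{Reduction to a Single Input Error}
Write $k=\Lambda\ad''$, so that
\[
k(z,s)=\Lambda\ad+(\Lambda-\Gamma)(\aerr+\eta_e)+\dot{\ad}(\xe,\ad+\aerr+\eta_e,s).
\]
If the increments of $\xe$ and $s$ have norms summing to $p$, and those of $\aerr$ and $\eta_e$ have norms summing to $p'$, then $k$ changes by at most
\begin{equation}\label{eq:lip}
\lambda_{\max}\La p+\rho p'+\Ld(p+\La p+p')\le\ell(p+p').
\end{equation}
Define the input error by
\[
d(s)=k(\hat z_i,t_i')-k([\theta(s);0],s),\qquad s\in[t_i',t_{i+1}').
\]
Because $k([\theta;0],s)=\Lambda\eta-\Gamma\aerr+\dot{\ad}(\xe,\eta,s)$, equation \eqref{eq:act} turns the loop into
\begin{equation}\label{eq:loop}
\dot{\xe}=g(\xe,\ad+\aerr,s),\qquad \dot{\aerr}=-\Gamma\aerr+d .
\end{equation}

\emph{Effect of $d$ on $\theta$.}
Take $V=\mathcal V+\alpha|\aerr|^2$, the function used in~\cite{shi} for the loop without an observer. Then $c_1''|\theta|^2\le V\le c_2''|\theta|^2$, and Assumption~\ref{as:base} gives
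\begin{align}
\dot V&\le-c_3|\xe|^2+c_4L_g|\xe||\aerr|-2\alpha\gamma_{\min}|\aerr|^2+2\alpha|\aerr||d|\notag\\
&\le-c|\theta|^2+2\alpha|\theta||d|.\label{eq:diss}
\end{align}
The second line evaluates the quadratic form of $K_2$ at $[\,|\xe|;|\aerr|;0\,]$.

\emph{Effect of $\theta$ on $d$.}
From \eqref{eq:loop} and $g(0,\ad(0,s),s)=0$,
\begin{align*}
|\dot{\xe}|+|\dot{\aerr}|&\le L_g(1+\La)|\xe|+(L_g+\gamma_{\max})|\aerr|+|d|\\
&\le\nu_0|\theta|+|d|.
\end{align*}
Apply \eqref{eq:lip} to the definition of $d$, passing through $k(z(t_i'),t_i')$. The prediction contributes at most $\sqrt3\,\ell E=\mu E$, so
\[
|d(s)|\le\mu E+\ell\Big(T+|\eta_e(t_i')|+\int_{t_i'}^s\big(|\dot{\xe}|+|\dot{\aerr}|\big)\Big).
\]
Assumption~\ref{as:obs} gives $|\eta_e(s)|\le e^{-\omega s}|\eta_e(0)|$, and $t_i'\ge\max\{0,s-T\}$. Extending $\theta$ and $d$ by zero to negative times, we conclude that
\begin{align}
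|d(s)|&\le w(s)+\ell\int_{s-T}^{s}\big(\nu_0|\theta|+|d|\big),\label{eq:window}\\
w(s)&=\mu E+\ell T+\ell e^{\omega(T-s)}|\eta_e(0)|.\notag
\end{align}

\subsection{Stability under Periodic Sampling}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:base}--\ref{as:pred} hold and let $T<T_*$, as is the case under \eqref{eq:old}. There are $a>0$ and $C\ge1$, depending only on $T$ and the constants of Sec.~\ref{sec:prob} other than $E$, such that under \eqref{eq:ctrl}
\begin{equation}\label{eq:main}
|z(t)|\le Ce^{-a(t-\tau)}|z(\tau)|+C(E+T)
\end{equation}
whenever $\tau$ is an arrival time and $|z|\le R$ on $[\tau,t]$. In particular, with $\delta_1=2C(E+T)$, the loop is exponentially stable for $\delta_1\le|z|\le\delta_2$ for every finite $\delta_2\in[\delta_1,R]$.
\end{theorem}

\begin{proof}
For $a>0$ put
\[
H=\int_0^Te^{ar}\,dr,\quad q=\frac{H}{T_*},\quad b=c(1-q)-2ac_2''.
\]
As $a\to0$ we have $q\to T/T_*<1$, so we can fix $a$ with $b>0$. Then $q<1$, and $a<\omega$ by \eqref{eq:diag}. Let
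\[
\wn{f}^2=\int_0^te^{2as}|f(s)|^2\,ds .
\]
This is finite for all our signals, which are piecewise continuous on $[0,t]$.

If $f$ vanishes at negative times, delaying it by $r$ multiplies its norm by at most $e^{ar}$. By the triangle inequality, $\int_0^Tf(\cdot-r)\,dr$ therefore has norm at most $H\wn f$. Taking norms in \eqref{eq:window} gives
\[
\wn d\le\wn w+\ell H\big(\nu_0\wn\theta+\wn d\big).
\]
Here $\ell H=qc/(2\sqrt3\,\alpha\nu_0)$, which is at most $q/3$ by \eqref{eq:diag}. This yields the first inequality,
\begin{equation}\label{eq:one}
\Big(1-\frac q3\Big)2\alpha\wn d\le2\alpha\wn w+\frac{qc}{\sqrt3}\wn\theta .
\end{equation}
For the second, integrate the derivative of $e^{2as}V$, using \eqref{eq:diss} and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:two}
\begin{split}
e^{2at}V(t)\le V(0)&-(c-2ac_2'')\wn\theta^2\\
&+2\alpha\wn\theta\wn d .
\end{split}
\end{equation}
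Since $q<1$, \eqref{eq:one} implies $2\alpha\wn d\le3\alpha\wn w+qc\wn\theta$. Substitute this into \eqref{eq:two} and complete the square:
\begin{align*}
e^{2at}V(t)&\le V(0)-b\wn\theta^2+3\alpha\wn\theta\wn w\\
&\le V(0)+\frac{9\alpha^2}{4b}\wn w^2 .
\end{align*}
Direct integration gives
\[
\wn w\le\frac{\mu E+\ell T}{\sqrt{2a}}\,e^{at}
+\frac{\ell e^{\omega T}}{\sqrt{2(\omega-a)}}\,|\eta_e(0)| .
\]
Now use $c_1''|\theta|^2\le V\le c_2''|\theta|^2$, take square roots, and add $|\eta_e(t)|\le e^{-at}|z(0)|$. This proves \eqref{eq:main}.

If $|z(t)|\ge\delta_1$, the last term of \eqref{eq:main} is at most $|z(t)|/2$. Hence \eqref{eq:def} holds from arrival times with $M=2C$.
\end{proof}

This completes the proof of \cite[Thm.~3.3]{shi}.

\begin{remark}
If $C(|z(\tau)|+E+T)<R$, then \eqref{eq:main} and continuity prevent $|z|$ from ever reaching $R$. The estimate then holds for all $t\ge\tau$, and the solution approaches the ball of radius $C(E+T)$ exponentially.
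\end{remark}

\subsection{Explicit Rate and Radius}
The proof in~\cite{shi} also names a particular rate and annulus. Both follow from the same two inequalities.

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:base}--\ref{as:pred} and \eqref{eq:old} hold, so that $\phi=(e^{\nu T}-1)/(\nu T_*)<1$. For $\epsilon\in(\phi,1)$ set
\[
a=\frac{c(1-\epsilon)}{2c_2''},\qquad
\delta_1=\frac{2\alpha(\mu E+\ell T)}{c(\epsilon-\phi)} .
\]
Then, for every finite $\delta_2\in[\delta_1,R]$, the loop under \eqref{eq:ctrl} is exponentially stable for $\delta_1\le|z|\le\delta_2$ with rate $a$.
\end{theorem}

\begin{proof}
By \eqref{eq:diag}, $a<\omega\le\nu$. Hence $0<q\le\phi<1$, and \eqref{eq:one} and \eqref{eq:two} hold, since their derivation did not use the sign of $b$. In the annulus,
\[
2\alpha(\mu E+\ell T)=c(\epsilon-\phi)\delta_1\le c(\epsilon-q)(|\theta|+|\eta_e|).
\]
It follows that
\[
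2\alpha\wn w\le c(\epsilon-q)\wn\theta+B|\eta_e(0)|,
\]
where $B=(c+2\alpha\ell e^{\omega T})/\sqrt{2(\omega-a)}$. Thus \eqref{eq:one} gives
\begin{gather*}
2\alpha\wn d\le c\epsilon'\wn\theta+\tfrac32B|\eta_e(0)|,\\
\epsilon'=\frac{\epsilon-q(1-1/\sqrt3)}{1-q/3}.
\end{gather*}
We have $\epsilon'<\epsilon$ because $1-1/\sqrt3>1/3$. Since $c-2ac_2''=c\epsilon$, completing the square in \eqref{eq:two} yields
\[
e^{2at}V(t)\le V(0)+\frac{9B^2}{16c(\epsilon-\epsilon')}|\eta_e(0)|^2 .
\]
Together with the decay of $\eta_e$, this gives \eqref{eq:def}.
\end{proof}

\begin{remark}
The proof in~\cite{shi} has the same rate $a$, for $\sqrt\phi<\epsilon<1$, on the annulus $\epsilon\delta\le|z|\le\delta$ with
\[
\delta\ge\frac{2\alpha\mu E/c+(\mu E+1/\sqrt3)\phi/\nu_0}{\epsilon^2-\phi}.
\]
Since $\phi/\nu_0\ge2\alpha\mu T/c$ and $\epsilon/(\epsilon^2-\phi)>1/(\epsilon-\phi)$, we have $\epsilon\delta>\delta_1$. So Theorem~\ref{th:rate} covers each of these annuli, and needs only $R=\delta$ to do so.
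\end{remark}

\section{Numerical Example}\label{sec:ex}
Consider the scalar system with
\[
g=\eta,\quad \ad=-3\xe,\quad \mathcal V=\xe^2,\quad
\Lambda=\Gamma=\Omega=\alpha=\beta=1 .
\]
Here $c_1=c_2=L_g=1$, $c_3=6$, $c_4=2$, $\La=\Ld=3$, and $\rho=0$. Thus $K_2\succ0$ and
\[
c=4-\sqrt5,\quad \mu=15\sqrt3,\quad \nu_0=4\sqrt3,\quad \nu=19\sqrt3 .
\]

\subsection{Sampling Period}
The bound \eqref{eq:old} is about $4.54\times10^{-3}$, while $T_*\approx4.90\times10^{-3}$. Both are only sufficient conditions.

\subsection{Overshoot Constant}
The statement of \cite[Thm.~3.3]{shi} does not specify $M$ in \eqref{eq:def}, but its proof displays $M=\sqrt{c_2''/c_1''}$. We do not claim this value, because the hypotheses do not imply it.

In the example it equals $1$. Suppose that $z=\sigma[0;1;-1]$ at an arrival time, with $\sigma>0$. Then $\xe=\hat\eta=0$ and $\eta=\sigma$, so $\ad''(z,\cdot)=0$, and $|u|\le\mu E$ by \eqref{eq:lip}. At that instant $\dot z=[\sigma;\,2\sigma+u;\,\sigma]$, and
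\[
\frac{d}{dt}|z|^2=2\sigma(\sigma+u)>0\qquad\text{if }\sigma>\mu E .
\]
So $|z|$ increases at points of arbitrarily large norm.

The cause is the term $\dot{\ad}(\xe,\hat\eta,t)-\dot{\ad}(\xe,\eta,t)$, which is not reflected in the entries $-\alpha\rho$ of $K_2$. In our proof this term is part of $d$. That is why Theorems~\ref{th:main} and~\ref{th:rate} hold with $K_2$, $\mu$, and $\nu_0$ unchanged from~\cite{shi}.

\section{Conclusion}\label{sec:concl}
Once the observer, prediction, and hold errors are collected in one signal, the stability theorem of~\cite{shi} follows by substituting \eqref{eq:one} into \eqref{eq:two}. Under the original hypotheses, this gives a practical exponential estimate for every period $T<T_*$, on the region where the constants are valid. Under the original sampling bound, the same inequalities give the original rate on a larger annulus.

\end{document}
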